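\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}

\title{Sparsity-Ambiguity Trade-offs in Blind Deconvolution:\\
A Short Proof by Exchanging Dominant Zeros}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blind deconvolution asks for two signals given only their convolution.
Choudhary and Mitra showed that canonical sparsity and several simple subspace
codes leave this problem ambiguous, and bounded the dimension of the
unidentifiable set from below. This paper gives a short proof of their bound.
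We give each signal one real zero that is larger than all its other zeros.
Exchanging these two zeros produces an ambiguity, and their dominance makes the
parametrization one-to-one, so the dimension can be read off. The
canonical-sparse theorem follows exactly as stated. The general theorem for
coded signals follows under an endpoint condition that the original proof also
needs but the original statement omits. We show that the statement is false
without this condition, and that no weaker condition on the individual codes
can replace it.
\end{abstract}

\section{Introduction}
\IEEEPARstart{R}{ecovering} two signals from their convolution is a basic task
in channel estimation and image restoration. It usually has more than one
solution, so one hopes that prior knowledge, such as the locations of the zero
entries, will single out the right one. Choudhary and Mitra~\cite{CM2}
quantified how badly this hope can fail. Their Theorem~2 gives a set of
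unidentifiable pairs, of explicit dimension, for signals that are sparse in the
canonical basis. Their Theorem~3 contains Theorem~2 and extends it to signals
that follow a known code on a known set of indices. We prove these results with
one linear dimension count and one exchange of polynomial factors.

\subsection{Related Work}
The proof in~\cite{CM2} lifts convolution to a linear map on matrices and
imports two lemmas from~\cite{CM1}. The first supplies rank two matrices in the
null space of this map. The second says that a certain parametrization by
angles is finite-to-one. The proof then solves trigonometric consistency
equations for each of three types of code, and transfers a parameter count to
the signal space through Jacobians and finite fibers. The same authors returned
to the rank two null space and the canonical-sparse case in~\cite{CM3}, whose
text we have not consulted; our comparisons and theorem numbers refer
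to~\cite{CM2}. We know of no proof of the dimension bound by another method.

That convolution ambiguities come from redistributing polynomial zeros is
classical. Walk, Jung, Pfander and Hassibi~\cite{WJPH} give a full account for
unconstrained complex signals. Moreover, the signals constructed in~\cite{CM2},
when read as polynomials, have the form $(\cos\theta-z\sin\theta)u(z)$, with $u$
subject to the linear conditions~\eqref{eq:seed} below. Thus neither the
exchange of zeros nor the family of signals is ours. Our contribution is the
shorter argument, together with the correction and its converse.

In the positive direction, Li, Lee and Bresler~\cite{LLB} and Kech and
Krahmer~\cite{KK} prove identifiability for generic subspaces and bases, given
enough measurements. The structured sets considered here are not generic.
Bounding a dimension by restricting a map until it is injective is a standard
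device, used for instance in~\cite[Proposition~IV.1]{KK}.

\subsection{Contributions and Organization}
We use no result of~\cite{CM2} or~\cite{CM1}, and we do not lift the problem.
\begin{enumerate}
\item We restrict the exchanged zeros to be dominant. The parametrization is
then injective, which removes the finite fiber lemma, the Jacobian conditions
and the analysis of sections and quotients of Borel sets.
\item We replace the type of a code by the dimension of one vector space. A
single use of the rank-nullity theorem then covers all three types, with no
equations in the angles to solve.
\item We give a counterexample to the literal statement
of~\cite[Theorem~3]{CM2}, and determine exactly which codes have to be excluded
from it.
\end{enumerate}
Section~\ref{sec:background} sets up the problem and illustrates the idea.
Section~\ref{sec:main} states the main theorem, Section~\ref{sec:converse}
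states its converse, and Section~\ref{sec:conclusion} concludes. The whole
proof of the main theorem is in Appendices~\ref{app:lemma} and~\ref{app:main}.
Appendix~\ref{app:converse} proves the converse, which the main theorem does
not use.

\subsection{Notational Conventions}
A vector $w\in\R^d$ is identified with the polynomial
$w_1+w_2z+\dots+w_dz^{d-1}$, so that linear convolution is multiplication.
Shorter vectors are padded with trailing zeros when needed. We write
$w_\Lambda=(w_j)_{j\in\Lambda}$, $\Lambda-1=\{j-1:j\in\Lambda\}$ and
$\|w\|_1=\sum_j|w_j|$. Primes mark quantities attached to the constraints on
the second signal.

\section{Background}\label{sec:background}

\subsection{System Model}\label{sec:model}
A \emph{code} of length $d\ge2$ is a pair $(\Lambda,b)$, where
$\Lambda\subseteq\{2,\dots,d-1\}$ and $b=(b_j)_{j\in\Lambda}$ is a real vector
indexed by $\Lambda$. We allow $\Lambda=\emptyset$, in which case $b=0$. The
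code defines the cone
\begin{equation}
\K_b(\Lambda,d)=\{w\in\R^d:\ w_1\ne0,\ w_d\ne0,\
w_\Lambda=cb\text{ for some }c\ne0\}.
\end{equation}
This cone is invariant under non-zero scaling, and it is an open subset of the
linear space $\V=\{w\in\R^d:w_\Lambda\in\R b\}$. The choice $b=0$ gives
canonical sparsity, and the all-ones vector $b=\mathbf 1$ gives repetition
coding.

We observe the product $xy$ for an unknown pair $(x,y)$ in
\begin{equation}\label{eq:K}
\K=\D\times\D',\qquad \D=\K_b(\Lambda,m),\qquad \D'=\K_{b'}(\Lambda',n).
\end{equation}

\begin{definition}[Identifiability]
The \emph{class} of $(x,y)\in\K$ is $\{(\kappa x,y/\kappa):\kappa\ne0\}$. The
pair, and its class, are \emph{unidentifiable} if some
$(\tilde x,\tilde y)\in\K$ outside this class has $\tilde x\tilde y=xy$.
Otherwise they are \emph{identifiable}.
\end{definition}

Each class contains exactly one pair with $y$ monic. Through these
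representatives we regard sets of classes as subsets of $\R^{m+n}$.

In~\cite{CM2}, dimension means the number of free parameters. We use a strict
form of this count: our set of dimension $N$ will be the image of a non-empty
open subset of $\R^N$ under an \emph{injective} polynomial map. Such a set also
has Hausdorff dimension exactly $N$. Indeed, the map is locally Lipschitz,
which gives the upper bound. Near a point where its derivative has maximal
rank, the constant rank theorem and injectivity force that rank to be $N$, so
the image contains a smooth $N$ dimensional manifold.

\subsection{An Overview of the Results}
Throughout, $p=|\Lambda\cup(\Lambda-1)|$ and $p'=|\Lambda'\cup(\Lambda'-1)|$.
The simplest case of our main theorem is the following.

\begin{corollary}[Theorem~2 of~\cite{CM2}]\label{cor:sparse}
Let $m,n\ge5$, $\emptyset\ne\Lambda\subseteq\{3,\dots,m-2\}$ and
$\emptyset\ne\Lambda'\subseteq\{3,\dots,n-2\}$. Then
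$\K_0(\Lambda,m)\times\K_0(\Lambda',n)$ has a set of unidentifiable classes of
dimension $m+n-1-p-p'$.
\end{corollary}

To see the mechanism, take $m=n=5$ and $\Lambda=\Lambda'=\{3\}$. The vectors
\begin{align*}
x&=(z-6)(z^3+1)=(-6,1,0,-6,1), & y&=(z-5)(z^3-1)=(5,-1,0,-5,1),\\
\tilde x&=(z-5)(z^3+1)=(-5,1,0,-5,1), &
\tilde y&=(z-6)(z^3-1)=(6,-1,0,-6,1)
\end{align*}
are feasible, and $xy=\tilde x\tilde y$. This persists if we perturb the two
zeros $6$ and $5$, the constant terms of the two cubics, and the common scale
of $x$ and $\tilde x$. All five numbers can be recovered from $(x,y)$, because
the exchanged zeros are the largest ones. The dimension is therefore
$5=m+n-1-p-p'$.

\section{Unidentifiability under Sparsity and Coding}\label{sec:main}

\subsection{Pathological Codes and a Representation Lemma}
Put $J=\Lambda\cap(\Lambda-1)$. In~\cite{CM2}, a code with
$\Lambda\ne\emptyset$ has
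\begin{itemize}
\item type $0$ if $b=0$ and $\Lambda\subseteq\{3,\dots,d-2\}$;
\item type $1$ if $b\ne0$, $J\ne\emptyset$, and $(b_j)_{j\in J}$ and
$(b_{j+1})_{j\in J}$ are collinear;
\item type $2$ if $b\ne0$ and $J=\emptyset$.
\end{itemize}
Theorem~3 of~\cite{CM2} asserts that, for codes of types $t$ and $t'$, the
set~\eqref{eq:K} has a set of unidentifiable classes of dimension at least
\begin{equation}\label{eq:claimed}
m+n-1-p-p'+t+t'.
\end{equation}
Some further hypothesis is needed.

\begin{example}\label{ex:counter}
Let $m=7$, $\Lambda=\{2,4,6\}$, $(b_2,b_4,b_6)=(0,1,0)$, and let $n=3$,
$\Lambda'=\{2\}$, $b'_2=1$. Both codes have type~$2$, and~\eqref{eq:claimed}
equals $5$. Since $x_2=x_6=0$, the first two and last two entries of $xy$ are
the non-zero numbers $x_1y_1$, $x_1y_2$, $x_7y_2$, $x_7y_3$. Their ratios
determine $y$ up to scale, and division then gives $x$. Hence every pair in
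$\K$ is identifiable.
\end{example}

To state the missing hypothesis, consider the linear equations
\begin{equation}\label{eq:overlap}
\alpha b_j=\beta b_{j+1}\qquad(j\in J)
\end{equation}
in two real unknowns, and set
\begin{equation}
\T=\{(\alpha b,\beta b):(\alpha,\beta)\text{ solves~\eqref{eq:overlap}}\},
\qquad\tau=\dim\T.
\end{equation}
Directly from the definitions, a code of type $t$ has $\tau\ge t$.

\begin{definition}[Admissibility]
A code of length $d$ is \emph{admissible} if some solution
$(\alpha,\beta)\ne(0,0)$ of~\eqref{eq:overlap} satisfies
\begin{equation}\label{eq:ends}
\beta b_2\ne0\ \text{ if }2\in\Lambda,\qquad
\alpha b_{d-1}\ne0\ \text{ if }d-1\in\Lambda.
\end{equation}
\end{definition}

A code of any of the three types with $2,d-1\notin\Lambda$ is admissible. This
includes every code of type~$0$. For type~$2$ we may take
$(\alpha,\beta)=(1,1)$. For type~$1$, the proof in~\cite{CM2} reads
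collinearity as $b_{j+1}=rb_j$ on $J$ with $r\ne0$, and we may then take
$(\alpha,\beta)=(r,1)$. In both cases, admissibility says only that \emph{the
code does not force entry $2$ or entry $d-1$ to vanish}.

The next lemma describes the polynomials to which a linear factor will be
attached.

\begin{lemma}\label{lem:seed}
For an admissible code $(\Lambda,b)$ of length $d$, let
\[
\U=\{u\in\R^{d-1}:u\in\V,\ zu\in\V\},\qquad \A=\{u\in\U:u_{d-1}=1\}.
\]
Then $\A$ is an affine space of dimension $d-2-p+\tau$. Some $u\in\A$ satisfies
$(z-\lambda)u\in\K_b(\Lambda,d)$ for all sufficiently large $\lambda$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:lemma}.
\end{IEEEproof}

\subsection{The Main Theorem}

\begin{theorem}\label{thm:main}
Let $(\Lambda,b)$ and $(\Lambda',b')$ be admissible codes of lengths $m,n\ge2$.
Then the set $\K$ in~\eqref{eq:K} has a set of unidentifiable classes of
dimension
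\[
N=m+n-1-p-p'+\tau+\tau'.
\]
In particular, if the codes have types $t$ and $t'$, this dimension is at
least~\eqref{eq:claimed}.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

Corollary~\ref{cor:sparse} is the case $b=0$, $b'=0$. Repetition codes and
geometrically decaying codes are always admissible, so they too are covered
without any added assumption.

More generally, admissibility excludes no case that the original argument
reaches. The construction in~\cite[Appendix~C]{CM2} needs, for each code, a
vector $u$ with $u_\Lambda=\alpha b$, $u_{\Lambda-1}=\beta b$,
$(\alpha,\beta)\ne(0,0)$ and $u_1u_{d-1}\ne0$. These requirements
imply~\eqref{eq:overlap} and~\eqref{eq:ends}. In Example~\ref{ex:counter} no
such $u$ exists.

\subsection{Mixed Extensions}
The code with $\Lambda'=\emptyset$ is admissible and has $p'=\tau'=0$.
Enlarging the feasible set preserves unidentifiability, so
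Theorem~\ref{thm:main} gives dimension $m+n-1-p+\tau$ in
$\K_b(\Lambda,m)\times\R^n$ for every admissible $(\Lambda,b)$ and every
$n\ge2$. This recovers the bounds in Corollaries~1 and~3 of~\cite{CM2}, and
those in its Corollary~5 for admissible codes.

\section{A Converse under Repetition Coding}\label{sec:converse}
One might hope that another construction handles the codes that are not
admissible. This is ruled out by pairing them with a long repetition code, for
which every ambiguity is an exchange of linear factors.

\begin{theorem}\label{thm:converse}
Let $(\Lambda,b)$ be any code of length $m\ge2$, let $n\ge m+2$, and let
$\K=\K_b(\Lambda,m)\times\K_{\mathbf 1}(\{2,\dots,n-1\},n)$.
\begin{enumerate}
\item If $(\Lambda,b)$ is not admissible, every pair in $\K$ is identifiable.
\item If $(\Lambda,b)$ is admissible, the set of all unidentifiable classes has
Hausdorff dimension exactly $N$, the number in Theorem~\ref{thm:main}.
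\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:converse}.
\end{IEEEproof}

Suppose that a family of codes contains the repetition codes, and that the
conclusion of~\cite[Theorem~3]{CM2} holds for every two of its members. By the
first part, all its members are admissible. Thus Theorem~\ref{thm:main} proves
that conclusion for the largest such family. By the second part, the
contribution $d-p+\tau$ of an admissible code to $N$ cannot be increased for
all partners at once.

\section{Conclusions}\label{sec:conclusion}
The trade-off of Choudhary and Mitra rests on two facts. The polynomials $u$
for which both $u$ and $zu$ obey the linear constraints form a space of
dimension $d-1-p+\tau$. A dominant zero attached to such a polynomial can be
exchanged with the other signal and can also be recovered from the product
$(z-\lambda)u$. These facts prove the trade-off for all admissible codes, and
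every other code fails it against a long repetition code. We have not
determined the exact dimension of the unidentifiable set for arbitrary pairs of
codes, where factors of higher degree may also be exchanged.

\appendices

\section{Proof of Lemma~\ref{lem:seed}}\label{app:lemma}
A vector $u\in\R^{d-1}$ lies in $\U$ exactly when, for some $\alpha,\beta\in\R$,
\begin{equation}\label{eq:seed}
u_j=\alpha b_j,\qquad u_{j-1}=\beta b_j\qquad(j\in\Lambda).
\end{equation}
These equations prescribe $p$ entries of $u$ and leave $d-1-p$ free. The
entries prescribed twice are those indexed by $J$, and the two values agree
exactly when~\eqref{eq:overlap} holds. So $u\mapsto(u_\Lambda,u_{\Lambda-1})$
maps $\U$ onto $\T$ with a kernel of dimension $d-1-p$, and
$\dim\U=d-1-p+\tau$.

Now take $(\alpha,\beta)$ from the definition of admissibility, define $u$
by~\eqref{eq:seed}, and set its free entries to $1$. Then $u_1$ is $\beta b_2$
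if $2\in\Lambda$ and $1$ otherwise, while $u_{d-1}$ is $\alpha b_{d-1}$ if
$d-1\in\Lambda$ and $1$ otherwise. Both are non-zero by~\eqref{eq:ends}. The
polynomial $w=(z-\lambda)u$ has
\[
w_1=-\lambda u_1,\qquad w_d=u_{d-1},\qquad w_\Lambda=(\beta-\lambda\alpha)b,
\]
so $w\in\K_b(\Lambda,d)$ for all large $\lambda$. Dividing $u$ by $u_{d-1}$
gives the required element of $\A$. In particular $\A$ is non-empty, so it is
an affine hyperplane in $\U$. \hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Let $\A$ and $\A'$ be given by Lemma~\ref{lem:seed}, so that
$\A\times\A'\times\R^3$ has dimension $N$. Let $\mathcal P$ consist of its
points $(u,v,\lambda,\mu,\gamma)$ such that
\begin{gather}
\gamma\ne0,\qquad\lambda>\mu>\|u\|_1+\|v\|_1,\label{eq:dominant}\\
(z-\lambda)u,\ (z-\mu)u\in\D,\qquad
(z-\lambda)v,\ (z-\mu)v\in\D'.\label{eq:feasible}
\end{gather}
The products in~\eqref{eq:feasible} always lie in $\V$ and $\V'$ respectively,
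where $\D$ and $\D'$ are open. Hence $\mathcal P$ is open. It is non-empty:
take $u$ and $v$ from the lemma, $\gamma=1$, and $\lambda>\mu$ large. Map each
point of $\mathcal P$ to the pair
\begin{equation}\label{eq:map}
x=\gamma(z-\lambda)u,\qquad y=(z-\mu)v.
\end{equation}
This pair lies in $\K$, and it is the representative of its class because $y$
is monic.

\emph{The pair is unidentifiable.} By~\eqref{eq:feasible}, the pair
$\tilde x=\gamma(z-\mu)u$, $\tilde y=(z-\lambda)v$ also lies in $\K$, and it
has the same product. Its class is different, since $y$ and $\tilde y$ are
distinct monic polynomials.

\emph{The map is injective.} A monic polynomial $u$ has no zero larger than
$\|u\|_1$, since beyond that point the leading term outweighs the others
(Cauchy's classical argument). By~\eqref{eq:dominant}, $\lambda$ is therefore
the largest real zero of $x$, and $\mu$ is the largest real zero of $y$. The
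number $\gamma$ is the leading coefficient of $x$, and division gives $u$ and
$v$.

The image of $\mathcal P$ is thus a set of unidentifiable classes of dimension
$N$. \hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}
Suppose that $(x,y),(\tilde x,\tilde y)\in\K$ lie in different classes and
$xy=\tilde x\tilde y$. Since $y_2=\dots=y_{n-1}$,
\[
(1-z)y\equiv\ell\pmod{z^{n-1}},\qquad\ell=y_1+(y_2-y_1)z\ne0.
\]
Define $\tilde\ell$ from $\tilde y$ in the same way. Then $x\ell$ and
$\tilde x\tilde\ell$ are congruent modulo $z^{n-1}$. Both have degree at most
$m\le n-2$, so $x\ell=\tilde x\tilde\ell$.

If $\ell$ and $\tilde\ell$ were proportional, then $x$ and $\tilde x$ would be
too, and the classes would coincide. So $\ell$ and $\tilde\ell$ span the
polynomials of degree at most one, and in particular they are coprime. From
$x\ell=\tilde x\tilde\ell$, and then from $xy=\tilde x\tilde y$, we obtain
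polynomials $u$ and $v$ with
\[
x=\tilde\ell u,\qquad\tilde x=\ell u,\qquad
y=\ell v,\qquad\tilde y=\tilde\ell v.
\]
Both $u$ and $zu$ are linear combinations of $x,\tilde x\in\V$, so $u\in\U$.
Likewise $v\in\U'$. Here $\U$ and $\U'$ are defined as in Lemma~\ref{lem:seed},
which makes sense for any code. The end entries of the four signals are
non-zero, so $u_1u_{m-1}v_{n-1}\ne0$ and $\deg\ell=\deg\tilde\ell=1$.

Take $(\alpha,\beta)$ satisfying~\eqref{eq:seed} for this $u$. If $b=0$ we may
choose $(1,1)$. If $b\ne0$ then $(\alpha,\beta)\ne(0,0)$, because
$x_\Lambda\ne0$. Now~\eqref{eq:seed} gives~\eqref{eq:overlap}, and
$u_1u_{m-1}\ne0$ gives~\eqref{eq:ends}. Thus the code is admissible, which
proves the first part.

After making the factors monic, we see that every unidentifiable class has the
form~\eqref{eq:map} for some point of $\A\times\A'\times\R^3$. A polynomial
image of this space has Hausdorff dimension at most $N$. The repetition code is
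admissible, so Theorem~\ref{thm:main} supplies the matching lower bound.
\hfill\IEEEQED

\end{document}
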